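# On the core of location games with convex transportation costs: optimal bounds on the fixed cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puerto, García-Jurado and Fernández (2001) showed that a continuous single facility location game with $n$ users has a non-empty core if the fixed cost $K$ is large enough. For sum and maximum objectives in fixed dimension, their condition requires about $n$ times the optimal transportation cost $L(N)$. We remove this growth in $n$ when the globalizing function is sublinear and the cost of distance is convex. For costs $\|\cdot\|^b$ with $b\ge1$, and for every $n$, $b$ and dimension $m$, we determine the smallest constant $\kappa$ such that $K\ge\kappa L(N)$ guarantees a non-empty core for all norms and all such globalizing functions. It never exceeds $\min\{m,b\}$. We also find the smallest constant for the Euclidean plane, and we characterize the squared Euclidean Weber games with a non-empty core.

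**Key words:** Cooperative games, core, location, balanced collections

## 1 Introduction

Location theory asks where a facility should be placed in order to serve its users at minimum cost. When the users pay for the facility themselves, they must also divide the bill so that no group prefers to build its own. Such divisions form the core of a cooperative game.

These games have been studied on networks by Granot (1987) and Tamir (1993). For discrete facility location, Goemans and Skutella (2004) showed that the core is non-empty exactly when a linear relaxation has no integrality gap. On the line, with additive single-peaked costs, Haimanko et al (2004) proved that the cost of an efficient partition of the users can be shared in a stable way. Drèze et al (2008) showed that this fails for a uniform population in the plane.

The closest work to ours is Puerto et al (2001), which introduced continuous single facility location games. Let $K$ be the fixed cost, $L(N)$ the optimal transportation cost of all $n$ users, and $l_2$ the least transportation cost of a pair. The two cases of their main result (Theorem 3.1 there) together say that the core is non-empty if

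$$K\ \ge\ \max\Big\{\frac{L(N)}{n-1},\ (n-1)L(N)-n\,l_2\Big\}.\tag{1}$$

Later, Mallozzi (2011) treated fixed costs that depend on the region, and Puerto et al (2011) studied games whose cost is the service radius. We know of no earlier condition that removes the factor $n$ from (1) for a general class of objectives in dimension two or more.

In this paper we give such a condition, with the best constant. Suppose that the users lie in $\mathbb R^m$, that distance $r$ costs $r^b$ with $b\ge1$, and that the individual costs are aggregated by a monotone sublinear function, such as a weighted sum or the maximum. Put $h=\min\{m,n-1\}$. We prove that the core is non-empty if $K\ge\kappa(h,b)L(N)$, where

$$\kappa(h,b)=\begin{cases}1&\text{if } h=1,\\ \max\{1,\ 2(1-(3/4)^b)\}&\text{if } h=2,\\ h\big(1-(1-1/h)^b\big)&\text{if } h\ge3.\end{cases}$$

Over all norms and all such aggregators, this constant cannot be lowered for any $n$, $m$ or $b$. Under these hypotheses $K\ge L(N)$ therefore suffices, however many users there are, for linear costs in every normed space and for $b\le 2.40$ in every normed plane. In the Euclidean plane we show that it suffices for $b\le4.81$. For sums on the line, the conclusion already follows from Haimanko et al (2004).

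Section 2 describes the games and shows that some structural hypothesis is unavoidable. Section 3 proves the main theorem, which also covers convex costs other than powers. Section 4 deals with Weber and minimax games.

## 2 Continuous single facility location games

We use the model of Puerto et al (2001). The users $N=\{1,\dots,n\}$, $n\ge2$, are placed at distinct points $a_i\in\mathbb R^m$. A *location situation* $(N,\Phi,d,K)$ also specifies:

- a globalizing function $\Phi:\mathbb R^n_+\to\mathbb R_+$ that is lower semicontinuous, non-decreasing, and zero only at the origin;
- a cost of distance $d(x,a)=f(\|x-a\|)$, where $\|\cdot\|$ is a norm and $f:\mathbb R_+\to\mathbb R_+$ is lower semicontinuous and non-decreasing, with $f(0)=0$;
- a fixed cost $K\ge0$.

Let $d^S(x)$ have $i$-th component $d(x,a_i)$ for $i\in S$ and $0$ otherwise, and put $L(S)=\min_x\Phi(d^S(x))$. The *location game* is $c(S)=K+L(S)$ for $S\neq\emptyset$, with $c(\emptyset)=0$. Writing $y(S)=\sum_{i\in S}y_i$, its core consists of the vectors $y$ such that

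$$y(N)=K+L(N),\qquad y(S)\le K+L(S)\quad\text{for all }S\subset N .$$

A non-empty core stays non-empty when $K$ increases, since the increase can be split equally. We denote by $K^*(L)$ the least $K\ge0$ for which the core is non-empty.

A collection $\mathscr B$ of proper non-empty coalitions is *balanced*, with coefficients $\gamma_S>0$, if $\sum_{S\ni i}\gamma_S=1$ for each $i$. We call $\varepsilon=\sum_S\gamma_S-1$ its *excess*. Since $n=\sum_S\gamma_S|S|\le(n-1)(1+\varepsilon)$, we have $\varepsilon\ge1/(n-1)$, as in Lemma 3.1 of Puerto et al (2001). By the Bondareva–Shapley theorem (see Owen (1995)), the core is non-empty if and only if

$$\varepsilon K\ \ge\ L(N)-\sum_{S\in\mathscr B}\gamma_SL(S)\tag{2}$$

for every balanced collection. It is enough to check the minimal ones.

We first record what can be said with no further hypothesis. Let $l_k=\min_{|S|=k}L(S)$.

**Proposition 2.1.** *Every location situation satisfies*

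$$K^*(L)\le\max_{1\le k<n}\frac{kL(N)-n\,l_k}{n-k}.$$

*For any prescribed values $0=l_1<l_2\le\dots\le l_n$, equality holds for some situation on the line.*

*Proof.* The equal split of $K+L(N)$ is in the core exactly when $k(K+L(N))/n\le K+l_k$ for all $k<n$, and this is the stated bound. For equality, take $f(r)=r$ and $\Phi(z)=l_{\min\{n,1+\nu(z)\}}$, where $\nu(z)$ counts the positive components of $z$. Then $L(S)=l_{|S|}$. The game is symmetric, so its core is non-empty only if it contains the equal split. □

Since $l_k\ge l_2$ for $k\ge2$, this bound implies the sufficiency of (1). It coincides with (1) when $l_2=\dots=l_{n-1}$. So no better condition in terms of $n$, $l_2$ and $L(N)$ holds for arbitrary $\Phi$ and $f$.

We say that a non-negative function $g$ has *order* $b\in[1,\infty]$ if $g(tz)\ge t^bg(z)$ for all $z$ and all $t\in[0,1]$. We use the convention $t^\infty=0$ for $t<1$, so every such function has order $\infty$. The power $r^b$ has order $b$. A convex $\Phi$ has order $1$ exactly when it is *sublinear*, that is, convex and positively homogeneous.

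**Example 2.1.** Weighted sums, weighted maxima, $\ell_q$ norms and convex ordered median functions are sublinear. In every example of Puerto et al (2001), $\Phi$ is sublinear and $f$ is a convex power.

We shall need the optimality conditions for convex $\Phi$ and $f$. Extend both functions by composing them with the positive part, which keeps them convex and non-decreasing. Let $x^*$ be optimal for $N$, and put $r_i=\|a_i-x^*\|$ and $z^*=d^N(x^*)$. The chain rule for a non-decreasing convex function of convex functions (Hiriart-Urruty and Lemaréchal (1993), Theorem VI.4.3.1) gives non-negative subgradients $v\in\partial\Phi(z^*)$ and $g_i\in\partial f(r_i)$, and vectors $u_i$, such that

$$\|u_i\|_*\le1,\qquad\langle u_i,a_i-x^*\rangle=r_i,\qquad\sum_iv_ig_iu_i=0.\tag{3}$$

Here $\|\cdot\|_*$ is the dual norm, and $-g_iu_i$ is a subgradient of $d(\cdot,a_i)$ at $x^*$.

Finally, a *weighted sum* on $I\subset N$ is a set function $M(S)=\min_x\sum_{i\in S}v_i\,d(x,a_i)$, $S\subset I$, with weights $v_i\ge0$. We define $K^*(M)$ as above, with $I$ as the set of players.

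## 3 The core

Throughout this section $f$ is convex and $h=\min\{m,n-1\}$. The first lemma reduces the problem to weighted sums with few users. For the maximum, such a reduction is the classical fact that $m+1$ points determine a smallest enclosing ball.

**Lemma 3.1.** *Let $\Phi$ be convex of finite order $\alpha$, and let $\kappa\ge0$. Suppose that $K^*(M)\le\kappa M(I)$ for every weighted sum $M$ on a set $I\subset N$ with $|I|\le h+1$. Then $K^*(L)\le(\alpha(1+\kappa)-1)L(N)$.*

*Proof.* Take the data in (3) and put $D=\langle v,z^*\rangle$. For all $z\ge0$,

$$\Phi(z)\ge L(N)-D+\langle v,z\rangle.\tag{4}$$

Taking $z=0$ gives $D\ge L(N)$. Taking $z=tz^*$ with $t>1$ gives $t^\alpha L(N)\ge L(N)+(t-1)D$, and letting $t\downarrow1$ gives $D\le\alpha L(N)$.

The vector $v$ lies in the cone $\{v'\ge0:\sum_iv'_ig_iu_i=0\}$, which is defined by $m$ equations. Its extreme rays therefore have at most $\min\{m+1,n\}=h+1$ positive components. Write $v=\sum_\ell v^\ell$ with each $v^\ell$ on an extreme ray, and let $M_\ell$ be the weighted sum with weights $v^\ell$.

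The point $x^*$ is optimal for each $M_\ell(N)$, because $0$ is a subgradient there. Hence $\sum_\ell M_\ell(N)=D$. Also, (4) gives

$$\sum_\ell M_\ell(S)\le L(S)+D-L(N)\qquad\text{for all }S\subset N.$$

Apply the hypothesis on the support of $v^\ell$, and extend the resulting core allocation by zeros. We obtain $y^\ell$ with $y^\ell(S)\le\kappa M_\ell(N)+M_\ell(S)$ for all $S$, with equality for $S=N$. Then $y=\sum_\ell y^\ell$ satisfies

$$y(S)\le(1+\kappa)D-L(N)+L(S),$$

again with equality for $S=N$. So $y$ is in the core for $K=(1+\kappa)D-L(N)$. □

The next lemma treats linear costs in any norm. Its proof bounds the transportation cost from below by the total edge weight of an induced subgraph. Games of that form were studied by Deng and Papadimitriou (1994).

**Lemma 3.2.** *Let $x^*\in\mathbb R^m$ and, for $i\in I$, let $r_i=\|a_i-x^*\|$. Let $w_i\ge0$ and $u_i$ satisfy $\|u_i\|_*\le1$, $\langle u_i,a_i-x^*\rangle=r_i$ and $\sum_iw_iu_i=0$. Put*

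$$W=\sum_iw_ir_i,\qquad\bar a=\frac{\sum_iw_ia_i}{w(I)},\qquad\pi_i=w_i\Big(\frac{W}{w(I)}-\langle u_i,\bar a-x^*\rangle\Big),$$

*with $\pi=0$ if $w=0$. Then $\pi(I)=W$ and, for all $S\subset I$ and $x\in\mathbb R^m$,*

$$\sum_{i\in S}w_i\|a_i-x\|\ \ge\ \sum_{i\in S}w_ir_i-\pi(I\setminus S).\tag{5}$$

*Proof.* We may assume that $x^*=0$ and $w(I)=1$. The equality $\pi(I)=W$ follows from $\sum_iw_iu_i=0$. Define

$$\omega_{ij}=w_iw_j\langle u_i-u_j,\ a_i-a_j\rangle,\qquad\omega(S)=\sum_{\{i,j\}\subset S}\omega_{ij}.$$

We have $\omega_{ij}\ge0$, because $\langle u_i,a_j\rangle\le r_j$ and $\langle u_j,a_i\rangle\le r_i$. Expanding the product gives $\sum_j\omega_{ij}=w_ir_i+\pi_i$. In particular $\omega(I)=W$.

For $i\in S$ put

$$\hat u_i=\sum_{j\in S}w_j(u_i-u_j)=w(S)u_i+\sum_{j\notin S}w_ju_j .$$

The first expression shows that $\sum_{i\in S}w_i\hat u_i=0$. The second is a convex combination, so $\|\hat u_i\|_*\le1$. Therefore

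$$\sum_{i\in S}w_i\|a_i-x\|\ge\sum_{i\in S}w_i\langle\hat u_i,a_i-x\rangle=\omega(S).$$

The sum $\sum_{i\in S}\sum_j\omega_{ij}$ counts each pair inside $S$ twice and every other pair at most once. Thus

$$\sum_{i\in S}w_ir_i+\pi(S)\le\omega(I)+\omega(S)\le W+\sum_{i\in S}w_i\|a_i-x\|,$$

which is (5). □

**Lemma 3.3.** *Let $f$ have order $b$, and let $M$ be a weighted sum on $I$. Every balanced collection on $I$ with excess $\varepsilon<1$ satisfies*

$$\sum_S\gamma_SM(S)\ge(1-\varepsilon)^bM(I).$$

*Proof.* Put $t=1-\varepsilon$. Let $x^*$ minimize $\sum_iv_if(t\|a_i-x\|)$, and let $r_i=\|a_i-x^*\|$. The optimality conditions for this problem give $g_i\in\partial f(tr_i)$ and vectors $u_i$ to which Lemma 3.2 applies with $w_i=v_ig_i$.

Let $x_S$ be optimal for $M(S)$. For each $i$, the coalitions that omit $i$ have total coefficient $\varepsilon$. So (5) yields

$$\sum_S\gamma_S\sum_{i\in S}w_i\|a_i-x_S\|\ge W-\varepsilon\,\pi(I)=tW.$$

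Using $f(\rho)\ge f(tr_i)+g_i(\rho-tr_i)$, we get

$$\sum_S\gamma_SM(S)\ge\sum_iv_if(tr_i)+tW-tW\ge t^b\sum_iv_if(r_i)\ge t^bM(I).\qquad□$$

Lemma 3.3 will give the best constant for $h\ge3$. The case $h=2$ needs a finer argument. Put

$$p=\frac{\log2}{\log(3/2)}=1.709\ldots,\qquad\beta=\frac{\log2}{\log(4/3)}=2.409\ldots,$$

so that $1/p+1/\beta=1$. In the next two lemmas $\{i,j,k\}=\{1,2,3\}$, and $\Delta$ is the unit simplex of $\mathbb R^3$. For $\lambda\in\Delta$ and a strictly positive $w\in\mathbb R^3$, define

$$e_{ij}=\lambda_iw_j+\lambda_jw_i,\qquad G_i(\lambda,w)=\frac{(e_{ij}^p+e_{ik}^p)^{1/p}}{w_i}.$$

**Lemma 3.4.** *For all such $\lambda$ and $w$, $\min_iG_i(\lambda,w)\le1$.*

*Proof.* We first show that

$$(x^p+y^p)^{1/p}\le x+\tfrac12x^{-1/2}y^{3/2}\qquad(x,y>0).\tag{6}$$

With $s=(y/x)^{3/2}$ and $q=2p/3\in(1,2)$, this says that

$$H(s)=p\log(1+s/2)-\log(1+s^q)\ge0.$$

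We have $H(0)=H(1)=0$, and $H'(s)$ has the sign of $J(s)=3+s^q-4s^{q-1}$. The function $J$ is strictly convex and vanishes at $1$. By Rolle's theorem it also vanishes at some $s_0\in(0,1)$. So $H$ increases on $[0,s_0]$, decreases on $[s_0,1]$ and increases afterwards. This proves (6).

By continuity we may assume that $\lambda$ is strictly positive. Suppose that all $G_i>1$. By (6),

$$w_k-e_{jk}<\tfrac12e_{jk}^{-1/2}e_{ik}^{3/2},\qquad w_j-e_{jk}<\tfrac12e_{jk}^{-1/2}e_{ij}^{3/2}.$$

Substituting into the identity $\lambda_ie_{jk}=\lambda_j(w_k-e_{jk})+\lambda_k(w_j-e_{jk})$ gives

$$\lambda_ie_{jk}^{3/2}<\tfrac12\big(\lambda_je_{ik}^{3/2}+\lambda_ke_{ij}^{3/2}\big).$$

When we add these three inequalities, the two sides become equal. This is a contradiction. □

**Lemma 3.5.** *Let $a_1,a_2,a_3$ be points of a normed space, and let $\rho_{ij}\ge0$ $(i\ne j)$ satisfy $\|a_i-a_j\|\le\rho_{ij}+\rho_{ji}$. Let $\sigma=\beta$, or let $\sigma=2\beta$ if the norm is Euclidean. Then some point $z$ satisfies*

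$$\|a_i-z\|\le R_i:=(\rho_{ij}^\sigma+\rho_{ik}^\sigma)^{1/\sigma}\qquad(i=1,2,3).$$

When all $\rho_{ij}$ are equal, this gives the planar constants $4/3$ of Bohnenblust (1938) and $2/\sqrt3$ of Jung. Grünbaum (1960) studied the enlargement of pairwise intersecting balls by a common factor. Here each ball has two radii, which may differ.

*Proof.* Let $T$ be the convex hull of $a_1,a_2,a_3$.

*Arbitrary norm.* By the minimax theorem and continuity, it suffices to find, for each strictly positive $w$, a point $z\in T$ with $\sum_iw_i\|a_i-z\|\le\sum_iw_iR_i$.

The closed sets $C_i=\{\lambda\in\Delta:G_i(\lambda,w)\le1\}$ cover $\Delta$, by Lemma 3.4. The set $C_i$ contains the edge $\lambda_i=0$, on which $G_i=(\lambda_j^p+\lambda_k^p)^{1/p}$. Assign $C_3,C_1,C_2$ to the vertices $1,2,3$ respectively. Each face of $\Delta$ is then covered by the sets assigned to its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma, the three sets have a common point $\lambda$.

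For $z=\sum_j\lambda_ja_j$, the triangle inequality and Hölder's inequality give

$$\sum_iw_i\|a_i-z\|\le\sum_{i<j}e_{ij}\|a_i-a_j\|\le\sum_i(e_{ij}\rho_{ij}+e_{ik}\rho_{ik})\le\sum_iw_iG_iR_i\le\sum_iw_iR_i.$$

*Euclidean norm.* Now it suffices to find, for each strictly positive $\lambda\in\Delta$, a point $z\in T$ with $\sum_i\lambda_i\|a_i-z\|^2\le\sum_i\lambda_iR_i^2$.

The function $\max_iG_i(\lambda,w)$ is invariant under scaling of $w$, and it tends to infinity when a ratio $w_j/w_i$ does. So it has a minimizer $w$. At this point the three $G_i$ are equal. Indeed, if some $G_i$ were below the maximum, a small decrease of $w_i$ would keep it below and would strictly lower the other two. By Lemma 3.4, all $G_i\le1$.

The Cauchy–Schwarz inequality gives

$$\lambda_i\lambda_j(\rho_{ij}+\rho_{ji})^2\le e_{ij}\Big(\frac{\lambda_i\rho_{ij}^2}{w_i}+\frac{\lambda_j\rho_{ji}^2}{w_j}\Big).$$

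Hence, for $z=\sum_j\lambda_ja_j$, Hölder's inequality yields

$$\sum_i\lambda_i\|a_i-z\|^2=\sum_{i<j}\lambda_i\lambda_j\|a_i-a_j\|^2\le\sum_i\lambda_i\frac{e_{ij}\rho_{ij}^2+e_{ik}\rho_{ik}^2}{w_i}\le\sum_i\lambda_iG_iR_i^2\le\sum_i\lambda_iR_i^2.\qquad□$$

We can now prove the main result. Note that $1\le\kappa(h,b)\le\min\{h,b\}$, by Bernoulli's inequality, and that $\kappa(h,\infty)=h$.

**Theorem 3.1.** *Let $(N,\Phi,d,K)$ be a location situation in $\mathbb R^m$, with $\Phi$ sublinear and $f$ convex of order $b\in[1,\infty]$. Let $h=\min\{m,n-1\}$.*

a) *If $K\ge\kappa(h,b)L(N)$, then the core is non-empty.*

b) *If $h=2$, the norm is Euclidean and $K\ge\max\{1,\,2(1-(3/4)^{b/2})\}L(N)$, then the core is non-empty.*

*Proof.* By Lemma 3.1 with $\alpha=1$, it suffices to verify (2) for a weighted sum $M$ on a set $I$ with $|I|\le h+1$, when $K$ is the stated multiple of $M(I)$. If $|I|=1$, then $M=0$ and there is nothing to prove. Since $K\ge M(I)$, condition (2) holds whenever $\varepsilon\ge1$. This settles $|I|=2$, and hence the case $h=1$.

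Let $h\ge3$. The remaining collections have $1/h\le\varepsilon<1$. The function $(1-(1-\varepsilon)^b)/\varepsilon$ is non-increasing on $(0,1)$; for finite $b$ this is because its numerator is concave and vanishes at $0$. So Lemma 3.3 gives

$$\frac{M(I)-\sum_S\gamma_SM(S)}{\varepsilon}\le\frac{1-(1-\varepsilon)^b}{\varepsilon}M(I)\le h\big(1-(1-1/h)^b\big)M(I).$$

Let $h=2$ and $I=\{1,2,3\}$. The minimal balanced collections are the partitions, which have $\varepsilon\ge1$, and the collection of the three pairs with coefficients $1/2$. For the latter, (2) reads

$$K\ge2M(I)-\sum_{i<j}M(\{i,j\}).\tag{7}$$

Let $\rho_{ij}$ and $\rho_{ji}$ be the distances from $a_i$ and $a_j$ to one optimal location for $\{i,j\}$. Take $\sigma$, $R_i$ and $z$ from Lemma 3.5, and put $\theta=\min\{1,2^{1-b/\sigma}\}$.

Non-negative numbers with $s^\sigma+t^\sigma=1$ satisfy $s^b+t^b\ge\theta$. Since $f$ has order $b$, it follows that $f(\rho_{ij})+f(\rho_{ik})\ge\theta f(R_i)$. Thus

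$$\sum_{i<j}M(\{i,j\})=\sum_iv_i\big(f(\rho_{ij})+f(\rho_{ik})\big)\ge\theta\sum_iv_if(\|a_i-z\|)\ge\theta M(I).$$

So (7) holds if $K\ge(2-\theta)M(I)$. As $2^{-1/\beta}=3/4$, the factor $2-\theta$ is the constant in a) for $\sigma=\beta$, and the constant in b) for $\sigma=2\beta$. □

We next show that both constants are optimal for every $n$, $m$ and $b$. In the three examples below, $\Phi$ is the sum and $f(r)=r^b$ with $b$ finite. The coalitions $N\setminus\{i\}$ form a balanced collection, for which (2) gives

$$K^*(L)\ge(n-1)L(N)-\sum_iL(N\setminus\{i\}).\tag{8}$$

**Example 3.1.** For two users on the line, (8) gives $K^*(L)\ge L(N)$.

**Example 3.2.** Let $h\ge2$, and give the $h$-dimensional space $\{x\in\mathbb R^{h+1}:\sum_jx_j=0\}$ the maximum norm. For $i=1,\dots,h+1$, let $a_i$ have $i$-th coordinate $1$ and all other coordinates $-1/h$. Every $x$ in this space satisfies

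$$\sum_i\|a_i-x\|\ge\sum_i(1-x_i)=h+1.$$

By convexity of $r^b$, it follows that $L(N)=h+1$, attained at $0$.

If $h\ge3$, the point $-a_i$ is at distance $\tau=1-1/h$ from every other user. If $h=2$, the point $-a_i/2$ is at distance $\tau=3/4$ from both other users. So $L(N\setminus\{i\})\le h\tau^b$, and (8) gives $K^*(L)\ge h(1-\tau^b)L(N)$.

**Example 3.3.** Take a Euclidean equilateral triangle of circumradius $1$, as in Example 2.3 of Puerto et al (2001). Then $L(N)=3$, and each pair costs $2(3/4)^{b/2}$. So (8) gives $K^*(L)\ge2(1-(3/4)^{b/2})L(N)$.

These examples attain every branch of the constants in Theorem 3.1. They extend to all $m$, $n$ and $b$ as follows.

- To raise the dimension, use the product norm $(\|x\|^2+\|x'\|_2^2)^{1/2}$. This leaves $L$ unchanged and keeps a Euclidean norm Euclidean.
- To raise the number of users, add new users with weight $\delta>0$ in the sum, and put them in exactly those coalitions of the collection that contain user $1$. The collection remains balanced with the same excess, and each cost changes by $O(\delta)$. Now let $\delta\to0$.
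- For order $\infty$, let $b\to\infty$.

Hence neither constant can be lowered.

Let us compare Theorem 3.1 with (1). When $\Phi$ is the sum, the two users nearest to $x^*$ show that $l_2\le2L(N)/n$. So (1) requires $K\ge(n-3)L(N)$, whereas $K\ge\min\{m,b\}L(N)$ is enough by Theorem 3.1. In particular, (1) implies our condition whenever $n\ge m+3$.

When $\Phi$ is the maximum, let $R$ be the radius of a smallest enclosing ball and $2\rho$ the least distance between two users. Comparing volumes gives $n\rho^m\le(R+\rho)^m$. Hence $l_2\le L(N)/(n^{1/m}-1)$ for $n\ge2^m$, and for fixed $m$ condition (1) requires $K\ge(1-o(1))\,nL(N)$.

For a few nearly equidistant users, (1) can still be the less demanding condition. Proposition 2.1 covers those cases.

A bound that does not grow with $n$ persists when $\Phi$ is not sublinear, although we do not claim that it is optimal.

**Corollary 3.1.** *Let $\Phi$ be convex of finite order $\alpha$, and let $f$ be convex of order $b$. If $K\ge(\alpha(1+\kappa(h,b))-1)L(N)$, then the core is non-empty.*

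*Proof.* The proof of Theorem 3.1 verifies the hypothesis of Lemma 3.1 with $\kappa=\kappa(h,b)$. □

Under the simpler condition $K\ge bL(N)$, a core allocation can be read off from the solution of the single problem for $N$.

**Proposition 3.1.** *Let $\Phi$ be sublinear and $f$ convex of finite order $b$. Take the data in (3), and let $W$ and $\pi$ be given by Lemma 3.2 with $w_i=v_ig_i$. If $K\ge bL(N)$, then the core contains*

$$y_i=v_if(r_i)+\pi_i+\frac{K-W}{n}\qquad(i\in N).$$

*Proof.* As in the proof of Lemma 3.1, we have $\sum_iv_if(r_i)=L(N)$ and $\Phi(z)\ge\langle v,z\rangle$. The argument that gave $D\le\alpha L(N)$ also gives $g_ir_i\le bf(r_i)$. Thus $W\le bL(N)\le K$, and $y(N)=K+L(N)$. If $x$ is optimal for $S$, then (5) yields

$$L(S)\ge\sum_{i\in S}v_if(r_i)+\sum_{i\in S}w_i(\|a_i-x\|-r_i)\ge\sum_{i\in S}v_if(r_i)+\pi(S)-W\ge y(S)-K.\qquad□$$

## 4 Two special classes of location games

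Now let $d$ be the squared Euclidean distance. Following Puerto et al (2001), we speak of *Weber games* when $\Phi$ is the sum, and of *minimax games* when $\Phi$ is the maximum.

Their Theorem 4.1 determines, through a computation with centroids, when a proportionally egalitarian allocation lies in the core of a Weber game. We use the same computation to show that one such allocation lies in the core whenever any allocation does. We allow weights.

**Theorem 4.1.** *Let $M(S)=\min_x\sum_{i\in S}v_i\|a_i-x\|_2^2$, with $v\ge0$ and $v\neq0$. Let $\bar a$ be the $v$-weighted centroid of all users. For the game with costs $K+M(S)$, the following are equivalent:*

a) *the core is non-empty;*

b) *$K\ge B(S):=M(N)-M(S)-M(N\setminus S)$ for every proper non-empty $S$;*

c) *the core contains $y_i=v_i\|a_i-\bar a\|_2^2+Kv_i/v(N)$.*

*Proof.* Clearly c) implies a). Applying (2) to the partition $\{S,N\setminus S\}$ shows that a) implies b).

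Assume b), and put $T=N\setminus S$. If $v(S)$ and $v(T)$ are positive, let $\bar a_S$ and $\bar a_T$ be the weighted centroids of $S$ and $T$. Then

$$\sum_{i\in S}v_i\|a_i-\bar a\|_2^2-M(S)=v(S)\|\bar a_S-\bar a\|_2^2=\frac{v(S)v(T)^2}{v(N)^2}\|\bar a_S-\bar a_T\|_2^2.$$

Adding the same identity for $T$ gives $B(S)=\frac{v(S)v(T)}{v(N)}\|\bar a_S-\bar a_T\|_2^2$. Therefore

$$y(S)-K-M(S)=\frac{v(T)}{v(N)}\big(B(S)-K\big).$$

This identity also holds when $v(S)$ or $v(T)$ is zero, in which case $B(S)=0$. Its right-hand side is non-positive, and it is zero for $S=N$. So c) holds. □

Thus, in every dimension, a Weber game has a non-empty core exactly when two facilities are no cheaper than one. In that case it is stable to split $K$ equally and let each user pay their own transportation cost.

For minimax games, and for all other sublinear objectives, we obtain the following condition.

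**Theorem 4.2.** *Let $d$ be the squared Euclidean distance on $\mathbb R^m$, let $\Phi$ be sublinear, and take $x^*$ and $v$ as in (3). If $K\ge L(N)$, then the core contains*

$$y_i=v_i\|a_i-x^*\|_2^2+Kv_i/v(N)\qquad(i\in N).$$

*Proof.* Let $M$ be the weighted sum with weights $v$. As in the proof of Lemma 3.1, $M(S)\le L(S)$ for all $S$, and $M(N)=L(N)>0$ is attained at $x^*$. Hence $v\ne0$ and $x^*=\bar a$. Since $K\ge M(N)\ge B(S)$, Theorem 4.1 gives $y(S)\le K+M(S)\le K+L(S)$, with equality for $S=N$. □

In a minimax game, the $v_i$ express the centre of the smallest enclosing ball as a convex combination of users on its boundary, and the allocation is $y_i=(K+L(N))v_i$. Two users show that the constant $1$ in Theorem 4.2 cannot be lowered.

For the Euclidean norm with $h\ge3$, the best constant is therefore $1$ for the costs $\|\cdot\|_2$ and $\|\cdot\|_2^2$. For other exponents Theorem 3.1 a) gives an upper bound, and we leave the exact Euclidean value open.

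## References

Bohnenblust F (1938) Convex regions and projections in Minkowski spaces. Annals of Mathematics 39:301–308

Deng X, Papadimitriou CH (1994) On the complexity of cooperative solution concepts. Mathematics of Operations Research 19:257–266

Drèze J, Le Breton M, Savvateev A, Weber S (2008) "Almost" subsidy-free spatial pricing in a multi-dimensional setting. Journal of Economic Theory 143:275–291

Goemans MX, Skutella M (2004) Cooperative facility location games. Journal of Algorithms 50:194–214

Granot D (1987) The role of cost allocation in locational models. Operations Research 35:234–248

Grünbaum B (1960) Some applications of expansion constants. Pacific Journal of Mathematics 10:193–201

Haimanko O, Le Breton M, Weber S (2004) Voluntary formation of communities for the provision of public projects. Journal of Economic Theory 115:1–34

Hiriart-Urruty JB, Lemaréchal C (1993) Convex analysis and minimization algorithms I. Springer

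Mallozzi L (2011) Cooperative games in facility location situations with regional fixed costs. Optimization Letters 5:173–181

Owen G (1995) Game theory. Academic Press

Puerto J, García-Jurado I, Fernández FR (2001) On the core of a class of location games. Mathematical Methods of Operations Research 54:373–385

Puerto J, Tamir A, Perea F (2011) A cooperative location game based on the 1-center location problem. European Journal of Operational Research 214:317–330

Tamir A (1993) On the core of cost allocation games defined on location problems. Transportation Science 27:81–86
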